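\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LC}{\mathcal{L}_{\mathrm{CDE}}}
\newcommand{\LS}{\mathcal{L}_{\mathrm{SM}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Conditional Denoising Score Matching by Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional diffusion models are trained with a loss in which the conditional
score does not appear. Batzolis, Stanczuk, Sch\"onlieb and Etmann showed that this
loss has the same minimizers as the conditional Fisher divergence. We give a
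self-contained proof in two short steps, for general transition densities and
arbitrary data. The first step obtains the gradient of the diffused density from
Fubini's theorem, with the loss itself as the integrable bound. The second is
Vincent's expansion of the square, carried out at a single point. The proof needs
no posterior distribution, no $L^2$ projection and no assumption on
differentiating under the integral sign. The saving over the shortest known
argument is in tools and hypotheses; its algebra is not shortened. We also give
brief proofs of the consistency corollary and of the approximation error bound
from the same paper.
\end{abstract}

\section{Introduction}
Conditional generative modelling asks for samples from $p(x|y)$, given examples of
pairs $(x,y)$. Score-based diffusion models \cite{song} reduce this task to
estimating the score $\nabla_{x_t}\ln p(x_t|y)$ of a noised copy $x_t$ of $x$. That
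score is unknown, so the network is fitted to the score of the noising kernel
instead. This is the \emph{conditional denoising estimator} (CDE).

Score matching was introduced in \cite{hyvarinen}, and Vincent \cite{vincent}
justified its denoising form in the unconditional case. The main theorem of
Batzolis et al.\ \cite[Theorem 1]{bsse} does the same for CDE. Their proof fixes
$t$ and $y$ and then quotes Vincent's identity.

The shortest direct argument that we know writes the score as a posterior mean,
by Fisher's identity, and applies the Pythagorean identity for conditional
expectations \cite{strasman,ssl,raju}. Its analytic content is an interchange of a
gradient and an integral. The interchange is easy for Gaussian kernels. For
general kernels it is commonly assumed \cite{strasman,holk}, although the forward
process in \cite{bsse} may have a nonlinear drift.

In this note we observe that the interchange is automatic once the loss is finite
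at one parameter. What remains is the fact that an average commutes with a linear
map.

\medskip\noindent\textbf{This note contains three proofs:}
\begin{enumerate}
\item We prove the equality of minimizers for CDE from first principles, under a
finiteness condition that cannot be dropped.
\item We deduce consistency \cite[Corollary 1]{bsse} by Wald's method, without a
uniform law of large numbers.
\item We prove the approximation error bound \cite[Theorem 3]{bsse} in explicit
form, with Jensen's inequality in place of the three lemmas used there.
\end{enumerate}

\section{Notation}
\begin{itemize}
\item \textbf{Distributions.} As in \cite{bsse}, a distribution is identified by
the name of its argument. The pair $(x_0,y)\in\R^{n_x}\times\R^{n_y}$ has an
arbitrary law, which need not have a density.
\item \textbf{Gradients.} $\nabla$ is the vector of partial derivatives in $x_t$,
and $\norm{\cdot}$ is the Euclidean norm.
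\item \textbf{Averages.} For fixed $t$ and $y$, the bracket $\av{\cdot}$ averages
over $x_0\sim p(x_0|y)$, with the point $x_t$ held fixed. We abbreviate
\[ k:=p(x_t|x_0),\qquad q:=p(x_t|y). \]
\item \textbf{Pointwise loss.} For a positive function $f$ of $x_t$ and a vector
$a$,
\[ F(f,a):=f\,\norm{\nabla\ln f-a}^2 . \]
\end{itemize}

\section{Methods}
\subsection{Background: the forward diffusion}
The target is noised by an SDE $dx=\mu(x,t)\,dt+\sigma(t)\,dw$, where $w$ is
independent of $(x_0,y)$. Consequently
\begin{equation}\label{eq:mix}
q=\av{k}.
\end{equation}
Since the training loss contains $\nabla\ln k$, we take the transition density $k$
to be positive and $C^1$ in $x_t$ for $t>0$. Theorem~\ref{thm:main} uses nothing
else about the SDE.

The weight $\lambda(t)$ is positive, and all functions are jointly measurable. The
model $s_\theta(x_t,y,t)$ is locally bounded in $x_t$, as neural networks are.
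Remark~\ref{rem:meas} removes even this restriction.

\subsection{Conditional generation}
\subsubsection{Conditional denoising estimator (CDE)}
Let $t\sim U(0,T)$, $(x_0,y)\sim p(x_0,y)$ and $x_t\sim p(x_t|x_0)$. The loss used
in training and the loss one would like to minimize are
\begin{align*}
\LC(\theta)&:=\tfrac12\,\EE\big[\lambda(t)
  \norm{\nabla\ln p(x_t|x_0)-s_\theta(x_t,y,t)}^2\big],\\
\LS(\theta)&:=\tfrac12\,\EE\big[\lambda(t)
  \norm{\nabla\ln p(x_t|y)-s_\theta(x_t,y,t)}^2\big].
\end{align*}
Both take values in $[0,\infty]$.

\begin{theorem}[{\cite[Theorem 1]{bsse}}]\label{thm:main}
Suppose that $\LC$ is not identically infinite. Then $\nabla\ln p(x_t|y)$ exists
almost everywhere, and there is a constant $C\in[0,\infty)$ such that
\[ \LC(\theta)=\LS(\theta)+C\qquad\text{for every }\theta. \]
In particular, the two losses have the same minimizers.
\end{theorem}

Appendix~\ref{app:main} gives the proof. The idea is that the part of $F(f,a)$
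which involves $a$ is linear in $f$, so it passes through the average
\eqref{eq:mix}. The model family need not contain the true score.

The finiteness hypothesis is tacit in \cite{bsse} and loses nothing. If it fails,
every $\theta$ minimizes $\LC$, so the minimizers agree only when $\LS$ is
constant. Section~\ref{sec:example} gives an example.

\begin{corollary}[{\cite[Corollary 1]{bsse}}]\label{cor:cons}
Let $\theta_n$ minimize the Monte Carlo approximation of $\LC$ built from $n$
independent samples. Under the assumptions of Appendix~\ref{app:cons}, with
probability one,
\[ s_{\theta_n}(x_t,y,t)\to\nabla\ln p(x_t|y)
   \qquad\text{for almost every }(x_t,y,t). \]
\end{corollary}

\subsubsection{Conditional multi-speed diffusive estimator (CMDE)}
The multi-speed estimator of \cite{bsse} conditions on a noised observation $y_t$.
As in the error analysis there, $y_t=y+\sigma\xi$, where $\sigma=\sigma^y(t)$ and
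$\xi$ is an independent standard Gaussian vector. The resulting error vanishes
with $\sigma$.

\begin{theorem}[{explicit form of \cite[Theorem 3]{bsse}}]\label{thm:mse}
Fix $t$, $x_t$ and $y$, and make the assumption of Appendix~\ref{app:mse}. Let
$L>0$ be a Lipschitz constant of $y'\mapsto\nabla\ln p(x_t|y')$. Let $\rho$ be the
law of the clean condition given $x_t$, and $B_r$ the ball of radius $r$ around
$y$. Then
\[
\EE_{y_t\sim p(y_t|y)}\norm{\nabla\ln p(x_t|y_t)-\nabla\ln p(x_t|y)}^2
\le E(1/\sigma),
\]
where
\[
E(1/\sigma):=6L^2n_y\sigma^2
 +4L^2\inf_{r>0}\Big(r^2+\sigma^2\ln\frac1{\rho(B_r)}\Big).
\]
The function $E$ decreases monotonically to $0$.
\end{theorem}

We prove this in Appendix~\ref{app:mse}. When the condition ranges over a cube,
the choice $r=\sigma$ gives the rate $O(\sigma^2\ln(1/\sigma))$, also at boundary
points.

\section{An example}\label{sec:example}
Take $dx=dw$ on $\R$ and $\lambda=1$. Let $x_0\sim\mathcal N(0,1)$ be independent of
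$y$, and let $s_\theta=-\theta x_t/(1+t)$. Then
\[
\LS(\theta)=(\theta-1)^2\,\frac{\ln(1+T)}{2T},\qquad
\LC(\theta)=\frac1{2T}\int_0^T\Big(\frac1t+\frac{\theta^2-2\theta}{1+t}\Big)dt
=\infty .
\]
Only $\theta=1$ minimizes the first loss, while every $\theta$ minimizes the second.
So Theorem~\ref{thm:main} is false without its hypothesis.

This blow-up at small noise is well known \cite{tsm}, and in practice one draws $t$
from $[\epsilon,T]$. Our proof never uses the law of $t$, so it covers that choice
and discrete-time training as well.

\section{Comparison with known proofs}
Table~\ref{tab} compares the proof of Theorem~\ref{thm:main} with the two usual
routes, as the cited sources present them for general kernels.

\begin{table}[h]
\centering
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Expansion \cite{vincent,bsse} & Projection \cite{strasman} & This note\\
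\midrule
Interchange of $\nabla$ and $\int$ & assumed & assumed & proved\\
Target and model separately in $L^2$ & tacit & assumed & not needed\\
Posterior law of $x_0$ given $x_t$ & not needed & used & not needed\\
Conditional Pythagorean identity & not needed & used & not needed\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{What is simpler.} We compare the two losses at one point and
integrate only afterwards. Every term integrated is then nonnegative, so no cross
term has to be controlled. The interchange needs no dominating function, and hence
no gradient estimate for the transition density of the SDE.

\smallskip\noindent\textbf{What is borrowed.} The expansion of the square is
Vincent's. Differentiating an integral by means of Fubini's theorem is a classical
device; see \cite{talvila}. Our contribution is to notice that the training loss
supplies the bound which this device requires, and to arrange the proof around
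that. Corollary~\ref{cor:cons} follows Wald \cite{wald}. The Jensen step in
Theorem~\ref{thm:mse} is familiar from PAC-Bayesian bounds \cite{catoni}. Related
concentration results for the denoising posterior are proved in \cite{wan} by
splitting the integral.

\smallskip\noindent\textbf{What is not improved.} If the interchange and the
integrability conditions are granted, the known proofs of Theorem~\ref{thm:main}
take a few lines, and ours is no shorter. The same holds for Gaussian kernels.
Little is left to remove there: the quadratics $\av{F(k,a)}$ and $F(q,a)$ in $a$
differ by a constant exactly when their linear coefficients agree, and that
equality is the interchange itself.

\section{Conclusions and future work}
The validity of CDE rests on one fact: the pair $(q,\nabla q)$ is the average of
$(k,\nabla k)$ whenever the training loss is finite. The analogous fact for an
average over the condition bounds the approximation error of CMDE. We have not
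revisited the likelihood bound \cite[Theorem 2]{bsse}. It would also be useful to
extend Theorem~\ref{thm:mse} to noiseless observations $y=Ax_0$, for which its
assumption can fail.

\appendix
\section{Proofs}
\subsection{Equality of minimizers}\label{app:main}
By Tonelli's theorem, the two losses are
\begin{equation}\label{eq:losses}
\LC(\theta)=\tfrac12\,\EE_{t,y}\Big[\lambda(t)\int\av{F(k,s_\theta)}\,dx_t\Big],
\qquad
\LS(\theta)=\tfrac12\,\EE_{t,y}\Big[\lambda(t)\int F(q,s_\theta)\,dx_t\Big].
\end{equation}
Choose $\theta_0$ with $\LC(\theta_0)<\infty$, and write $s=s_{\theta_0}$.

\begin{lemma}\label{lem}
For almost every $(t,y)$ and $x_t$, we have $\av{\norm{\nabla k}}<\infty$ and
$\nabla q=\av{\nabla k}$.
\end{lemma}

\begin{proof}
For almost every $(t,y)$, both $\av{F(k,s)}$ and $\av{k}=q$ are integrable in $x_t$.
The triangle inequality and $v\le v^2+1$ give
\[ \norm{\nabla k}\le F(k,s)+(1+\norm{s})\,k , \]
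so $\av{\norm{\nabla k}}$ is locally integrable. On almost every line parallel to the
$i$-th axis it is therefore locally integrable, and $q$ is finite at some point
$\alpha$. For every $\beta$ on such a line, Fubini's theorem gives
\begin{equation}\label{eq:ftc}
q(\beta)-q(\alpha)=\Big\langle\int_\alpha^\beta\partial_ik\Big\rangle
=\int_\alpha^\beta\av{\partial_ik}.
\end{equation}
Differentiating in $\beta$ yields $\partial_iq=\av{\partial_ik}$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a point $(t,y,x_t)$ at which Lemma~\ref{lem} holds. In the expansion
\[ F(f,a)=\norm{\nabla f}^2/f-2a\cdot\nabla f+\norm{a}^2f, \]
the terms containing $a$ are linear in $(f,\nabla f)$. Since $(k,\nabla k)$ averages
to $(q,\nabla q)$,
\[ \av{F(k,a)}=F(q,a)+c\qquad\text{for all }a\in\R^{n_x}, \]
where $c=c(t,y,x_t)$ does not depend on $a$. Taking $a=\nabla\ln q$ shows that
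$c\ge0$.

Now take $a=s_\theta(x_t,y,t)$ and integrate the three nonnegative terms as in
\eqref{eq:losses}. This gives $\LC(\theta)=\LS(\theta)+C$, with $C$ independent of
$\theta$ and $0\le C\le\LC(\theta_0)<\infty$.
\end{proof}

\begin{remark}[Models that are only measurable]\label{rem:meas}
Local boundedness of the model was used only in Lemma~\ref{lem}, and an integrating
factor removes it. Since $\norm{\nabla k-ks}\le F(k,s)+k$, the average
$\av{\norm{\nabla k-ks}}$ is integrable on almost every line parallel to the $i$-th
axis. On such a line, $\partial_ik-ks_i$ is integrable for some $x_0$. As $k$ is
positive and $C^1$, the component $s_i$ is locally integrable there. Let $S$ be a
primitive of it. Applying \eqref{eq:ftc} to $e^{-S}k$ gives
$\partial_i(e^{-S}q)=e^{-S}\av{\partial_ik-ks_i}$ almost everywhere, which is again
$\partial_iq=\av{\partial_ik}$.
\end{remark}

\subsection{Consistency}\label{app:cons}
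\begin{assumption}\label{as1}
The parameter space $\Theta$ is a compact metric space, $s_\theta(x_t,y,t)$ is
continuous in $\theta$, and $\LC$ is not identically infinite.
\end{assumption}
\begin{assumption}\label{as2}
Exactly one $\theta^*\in\Theta$ satisfies $s_{\theta^*}=\nabla\ln p(x_t|y)$ almost
everywhere.
\end{assumption}
In \cite{bsse}, continuity and finiteness enter through the uniform law of large
numbers. We do not need the integrable envelope which that law also requires, nor
a compact data space.

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Let $\ell_\theta\ge0$ be the loss of one sample. By Theorem~\ref{thm:main} and
Assumption~\ref{as2}, $\EE\ell_\theta>\EE\ell_{\theta^*}=C$ for every
$\theta\ne\theta^*$. By continuity and monotone convergence, each such $\theta$ lies in
an open ball $U$ with $\EE\inf_{\theta'\in U}\ell_{\theta'}>C$.

Apply the strong law of large numbers to this infimum and to $\ell_{\theta^*}$.
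Almost surely, for all large $n$, every point of $U$ has a larger empirical loss than
$\theta^*$, so $\theta_n\notin U$. Finitely many such balls cover the complement of any
open neighbourhood of $\theta^*$. Hence $\theta_n\to\theta^*$ almost surely, and
$s_{\theta_n}\to s_{\theta^*}$ pointwise.
\end{proof}

\subsection{Approximation error}\label{app:mse}
\begin{assumption}\label{as3}
The law of the condition has compact support $\mathcal Y$, and $y\in\mathcal Y$. On
$\R^{n_x}\times\mathcal Y$, the joint density $p(x_t,y')$ is positive, and both it and
$\nabla p(x_t,y')$ are continuous. For each $x_t$, both are Lipschitz in $y'$.
\end{assumption}
The proof in \cite{bsse} draws this regularity from its hypothesis of a positive
$C^2$ data density on a compact space. It can be read off from
$p(x_t,y')=\int k\,p(x_0,y')\,dx_0$ when that space is a product, such as a cube, and
$k$ and $\nabla k$ are continuous in $(x_t,x_0)$.

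Under Assumption~\ref{as3}, the function
$g(y'):=\nabla\ln p(x_t|y')=\nabla p(x_t,y')/p(x_t,y')$ is Lipschitz on $\mathcal Y$, and
$\rho(B_r)>0$ for every $r>0$.

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Fix $y_t$ and put
\[
D:=\norm{y_t-y},\qquad h(y'):=e^{-\norm{y'-y_t}^2/(2\sigma^2)},\qquad
Z:=\int h\,d\rho,\qquad d\pi:=\frac{h\,d\rho}{Z}.
\]
The density $p(x_t,y_t)$ is a constant multiple of
$\int_{\mathcal Y}p(x_t,y')h(y')\,dy'$. The integrand has a continuous gradient and
$\mathcal Y$ is compact, so differentiation gives
$\nabla\ln p(x_t|y_t)=\int g\,d\pi$. Thus the squared error is at most
\begin{equation}\label{eq:err}
L^2\int\norm{y'-y}^2d\pi\le 2L^2D^2+2L^2\int\norm{y'-y_t}^2d\pi .
\end{equation}
We have $\int h^{-1}d\pi=1/Z$ and $Z\ge\rho(B_r)\,e^{-(D+r)^2/(2\sigma^2)}$. By
Jensen's inequality,
\[
\int\norm{y'-y_t}^2d\pi=2\sigma^2\int\ln\frac1h\,d\pi
\le2\sigma^2\ln\frac1Z
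\le2D^2+2r^2+2\sigma^2\ln\frac1{\rho(B_r)} .
\]
Substitute this into \eqref{eq:err}, use $\EE D^2=n_y\sigma^2$, and take the infimum
over $r$. The result is $E(1/\sigma)$.

This expression increases with $\sigma$. As $\sigma\to0$, its limit is at most
$4L^2r^2$ for every $r>0$, so the limit is $0$.
\end{proof}

\end{document}
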